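# Exact Second-Order Efficiency Bounds for the Retargeted Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many weighting estimators of a treatment-specific mean are efficient to first order, so first-order theory cannot say which is best or what it costs to account for their bias. We answer both questions to second order, with exact constants. We consider the sample-average retargeted mean, Gaussian noise of known variance, and arbitrarily rough designs in a slowly shrinking neighborhood of a regular one. The outcome model is the unit ball of a reproducing kernel Hilbert space satisfying an embedding inequality and a Weyl law with exponent $p\in(0,1)$, as Matérn spaces do. The minimax excess of mean squared error over the efficiency bound is asymptotic to a constant times $n^{p-2}$. We give the constant in closed form for weighting estimators, and as the value of a Gaussian problem for arbitrary estimators. The best weights threshold the spectrum of the Gram matrix, and the minimax linear weights are strictly worse. Honest one-sided confidence bounds pay a larger relative cost, of order $n^{-(1-p)/(1+p)}$, whose optimal constant among all procedures we find in closed form.

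## 1 Introduction

To carry the outcomes of a treated group over to a target group, one can weight the treated units so that the two groups have similar covariates (Zubizarreta, 2015; Wong and Chan, 2018; Kallus, 2020). The minimax linear weights minimize worst-case mean squared error given the observed covariates and treatments. Hirshberg, Maleki and Zubizarreta (2019) showed that when the outcome model is a ball in a reproducing kernel Hilbert space (RKHS), these weights are efficient with almost no smoothness of the propensity score. They also showed that intervals which account for bias agree to first order with intervals which ignore it.

The choice of weights, and the price of accounting for bias, are therefore second-order matters. The second-order terms can decay very slowly. To know whether a method handles them well, we need an efficiency bound at that order.

In this paper we derive two such bounds, for the sample-average estimand with Gaussian noise and locally around a regular design. Both involve the same functional of the design. For a Matérn space of smoothness $s>d/2$ in dimension $d$, with $p=d/(2s)$, covariate density $f_X$, propensity score $e_0$, and the whole sample as target, it is
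$$\Omega=\frac{\mathrm{vol}\{u\in\mathbb R^d:|u|\le1\}}{(2\pi)^d}\int\frac{1-e_0}{e_0^2}\,(e_0f_X)^p\,dx .$$
Both also involve the number
$$\Lambda_p=\int_0^1\Big(\frac{1-u^{1/p}}{1+u^{1/p}}\Big)^2du .$$

With noise variance $\sigma^2$, the smallest worst-case excess risk of a weighting estimator is asymptotic to $\Lambda_p\Omega\,\sigma^{2-2p}n^{p-2}$. Explicit weights approach this value. The excess risk of the minimax linear weights is $1.83$ times as large when $p=1/2$, and the ratio tends to $4.40$ as $p\to1$. For arbitrary estimators, $\Lambda_p$ is replaced by another number that depends only on $p$.

For honest one-sided confidence bounds, the second-order term has a different order, and outcome-free weights are optimal among all procedures. The optimal bound subtracts *less* than the worst-case conditional bias. Part of the observed imbalance is due to chance, and a fixed regression function cannot align itself with that part.

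Optimality conditional on the design is the subject of Donoho (1994) and Armstrong and Kolesár (2018, 2021). Our criterion is the deficiency of Hodges and Lehmann (1970) in minimax form. Exact second-order constants of Pinsker's (1980) type are known for distribution functions, partially linear models and shift estimation (Golubev and Levit, 1996; Golubev and Härdle, 2000; Dalalyan et al., 2006). For treatment effects, Newey and Robins (2018) bound remainder terms, Mou et al. (2022) give nonasymptotic bounds with a known propensity score, and Gu et al. (2026) give optimal rates when the treatment model cannot be learned. For randomized experiments, Cytrynbaum (2026) finds rates for the excess variance, and Sudijono et al. (2026) find an exact second-order term without covariates. We know of no exact second-order bound with an unknown nonparametric propensity score. Our lower bounds couple perturbations of the propensity score and the regression, as in Robins et al. (2009). To obtain the constant, we let the propensity perturbation be partly detectable and compute how much of it the design reveals.

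## 2 Framework

### 2.1 The Estimand

The covariates and treatments $(X_i,W_i)_{i\le n}$ are independent draws from a law $P$, which we call the *design*. Let $Z_i=\mathbb I(W_i=0)$ mark the treated units and $T_i=T(X_i,W_i)\in\{0,1\}$ the target units. For treated units we observe $Y_i=m(X_i)+\sigma\varepsilon_i$. The $\varepsilon_i$ are independent standard normal variables, independent of the covariates and treatments, and $\sigma>0$ is known. We estimate
$$\tilde\psi=n^{-1}\sum_iT_i\,m(X_i),$$
the quantity for which the minimax linear weights are designed. Its efficiency bound is $V_P/n$, where
$$V_P=\sigma^2\mathcal E_P,\qquad \mathcal E_P=E_P\{Zg_P(X)^2\},\qquad g_P(x)=\frac{P(T=1\mid X=x)}{P(Z=1\mid X=x)}.$$

### 2.2 The Estimators

Our model for $m$ is the unit ball of a separable RKHS $\mathcal H$ with norm $\|\cdot\|$ and bounded measurable kernel $K$. Write $K_i=K(X_i,\cdot)$. An estimator is *linear* if it equals $n^{-1}\sum_i\gamma_iY_i$, where the weights depend only on $(X_i,W_i)_{i\le n}$ and vanish for untreated units. Its worst-case conditional bias is $I(\gamma)/n$, where $I(\gamma)=\|\sum_i(T_i-\gamma_i)K_i\|$.

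Let $K_{ZZ}$ be the Gram matrix of the treated units, with positive eigenvalues $\kappa_j$ and orthonormal eigenvectors $\mathbf u_j$. Let $K_{ZT}$ be the matrix of kernel values between treated and target units. A scale $\lambda>0$ and a spectral filter $w$, in the sense of Bauer et al. (2007), define the weights
$$\gamma=\sum_j\frac{w(\kappa_j/\lambda)}{\kappa_j}\,\mathbf u_j\mathbf u_j^{\mathsf T}K_{ZT}\mathbf 1. \tag{1}$$
The *ridge* filter $w(x)=x/(1+x)$ gives $(K_{ZZ}+\lambda)^{-1}K_{ZT}\mathbf 1$. For $\lambda=\sigma^2$, these are the minimax linear weights (Hirshberg et al., 2019, proof of Lemma 1). We compare them with the *thresholded* weights, which use
$$w_*(x)=\Big(\frac{x-1}{x+1}\Big)_+ .$$

### 2.3 Reproducing Kernel Hilbert Spaces

Let $\nu$ be a covariate distribution.

**Assumption 1.** There are $p\in(0,1)$, $C<\infty$ and a finite nonzero measure $\omega$ such that:

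(i) $\|f\|_\infty\le C\|f\|_{L_2(\nu)}^{1-p}\|f\|^p$ for all $f\in\mathcal H$;

(ii) for each measurable $\rho$ bounded above and away from zero, the integral operator with kernel $K$ on $L_2(\rho\,d\nu)$ has $\{1+o(1)\}\epsilon^{-p}\int\rho^pd\omega$ eigenvalues above $\epsilon$, as $\epsilon\to0$.

For example, let $\nu$ have a density $f_X$ bounded above and away from zero on a bounded Lipschitz domain in $\mathbb R^d$. Take the Matérn kernel $K(x,x')=(2\pi)^{-d}\int e^{iu\cdot(x-x')}(1+|u|^2)^{-s}du$, with $s>d/2$. Then (i) is the Sobolev interpolation inequality with $p=d/(2s)$. By Widom (1963), the count in (ii) is asymptotic to $(2\pi)^{-d}$ times the volume of $\{(x,u):\rho(x)f_X(x)(1+|u|^2)^{-s}>\epsilon\}$. So (ii) holds with $d\omega=(2\pi)^{-d}\mathrm{vol}\{|u|\le1\}f_X^p\,dx$.

## 3 Main Results

### 3.1 Setting

Fix a reference design $P_0$ with covariate distribution $\nu$. Write $e_0(x)=P_0(Z=1\mid X=x)$, $g_0=g_{P_0}$, $\mathcal E_0=\mathcal E_{P_0}$, and
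$$\xi=T-Zg_0(X),\qquad v(x)=E_{P_0}(\xi^2\mid X=x)/e_0(x).$$
If the target is the whole sample, or the untreated units, then $v=(1-e_0)/e_0^2$.

**Assumption 2.** The functions $e_0$ and $v$ are bounded away from zero, and $g_0\in\mathcal H$.

The true design may be any member of
$$\mathcal P_n=\{P:\ |dP/dP_0-1|\le1/\log n\}.$$
In particular, its propensity score need not be continuous. Define
$$\Omega=\int v\,e_0^p\,d\omega,\qquad N_\lambda=\Omega\,(n/\lambda)^p,\qquad c_p=\frac{\pi p}{\sin\pi p}.$$
We write $a_n\sim b_n$ when $a_n/b_n\to1$.

### 3.2 Mean Squared Error

We measure an estimator by
$$\mathcal D_n(\hat\psi)=\sup_{P\in\mathcal P_n,\ \|m\|\le1}\big\{n^2E(\hat\psi-\tilde\psi)^2-nV_P\big\}.$$
Divided by $V_{P_0}$, this is roughly the number of additional observations needed to match the efficiency bound.

The constant for arbitrary estimators comes from a Gaussian problem. Call $(a,k,\ell)\in(\mathbb R^J)^3$ *admissible* if, for every $b\le J$, we have $a_b\ge0$, $k_b>0$, $\ell_b>0$ and $k_1+\dots+k_b\le\ell_b^{-p}$. Suppose we observe independent variables
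$$O_b\sim\mathcal N\big((a_b\ell_b)^{1/2}u_b,\ a_b+k_b\big),\qquad b\le J. \tag{2}$$
Let $\mathcal R(a,k,\ell)$ be the minimax mean squared error for estimating $\sum_b(a_b\ell_b)^{1/2}u_b$ over the Euclidean ball $|u|\le1$. Set
$$\Gamma_p=\sup\Big\{\mathcal R(a,k,\ell)-\sum_ba_b\Big\},$$
where the supremum is over all $J$ and all admissible triples.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) We have $\pi^{-2p}\Lambda_p\le\Gamma_p\le\Lambda_p$, and*
$$\inf_{\hat\psi\ \mathrm{linear}}\mathcal D_n(\hat\psi)\sim\Lambda_p\,\sigma^2N_{\sigma^2},\qquad \inf_{\hat\psi}\mathcal D_n(\hat\psi)\sim\Gamma_p\,\sigma^2N_{\sigma^2}.$$

*(ii) For fixed $\lambda<\sigma^2$, the thresholded weights have $\mathcal D_n\sim\Lambda_p\,\sigma^2N_\lambda$.*

*(iii) For fixed $\lambda<2\sigma^2$, the ridge weights have $\mathcal D_n\sim(1-p)c_p\,\sigma^2N_\lambda$.*

As $\lambda\uparrow\sigma^2$, the thresholded weights approach the linear bound. They do so at every reference design satisfying the assumptions, without using any knowledge of it.

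No ridge weights covered by (iii) do so, because $2^{-p}(1-p)c_p>\Lambda_p$; see (6). For the minimax linear weights, the ratio to the linear bound is $(1-p)c_p/\Lambda_p$. It equals $(\pi/4)/(2-\pi/2)\approx1.83$ at $p=1/2$ and tends to $1/(3-4\log2)\approx4.40$ as $p\to1$.

### 3.3 Bias-aware confidence bounds

Fix $0<\alpha<\beta<1$, and let $\Delta=z_{1-\alpha}+z_\beta$, where $z$ denotes a standard normal quantile. A lower confidence bound $\hat c$ is *honest* if $\mathrm{pr}(\hat c\le\tilde\psi)\ge1-\alpha$ whenever $P\in\mathcal P_n$ and $\|m\|\le1$.

Following Armstrong and Kolesár (2018), we judge $\hat c$ by the $\beta$-quantile $q_\beta$ of its excess length $\tilde\psi-\hat c$. Here the quantile is unconditional. Its first-order benchmark is $\Delta(V_P/n)^{1/2}$, so the analogue of $\mathcal D_n$ is
$$\mathcal Q_n(\hat c)=\sup_{P\in\mathcal P_n,\ \|m\|\le1}\big\{(nq_\beta/\Delta)_+^2-nV_P\big\}.$$

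Let $\lambda_n$ solve
$$4n\mathcal E_0\lambda=p\Lambda_p\Delta^2\sigma^2N_\lambda, \tag{3}$$
so that $\lambda_n$ is of order $n^{-(1-p)/(1+p)}$. Let $\gamma$ be the thresholded weights at scale $\lambda_n$, and put $\Xi_p=\int_0^\infty\{1-w_*(x)\}^2px^{-p}dx$. For $\epsilon>0$, define
$$n\hat c_\epsilon=\sum_i\gamma_iY_i-z_{1-\alpha}\sigma|\gamma|-\hat b,\qquad \hat b=\big\{I(\gamma)^2-\Xi_p\lambda_nN_{\lambda_n}\big\}_+^{1/2}+\epsilon(\lambda_nN_{\lambda_n})^{1/2}. \tag{4}$$
The usual bias-aware bound has the same form, with ridge weights and $\hat b=I(\gamma)$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) Over all honest bounds,*
$$\inf_{\hat c}\mathcal Q_n(\hat c)\sim(1+p)\Lambda_p\sigma^2N_{\lambda_n}=(1+p)\,(\Lambda_p\sigma^2\Omega)^{\frac1{1+p}}\Big(\frac{4\mathcal E_0}{p\Delta^2}\Big)^{\frac p{1+p}}n^{\frac{2p}{1+p}}.$$

*(ii) The bound $\hat c_\epsilon$ is honest for all large $n$, and $\limsup\mathcal Q_n(\hat c_\epsilon)/(\sigma^2N_{\lambda_n})\le(1+p)\Lambda_p+\epsilon$.*

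*(iii) For the usual bias-aware bound, with $\lambda$ any fixed positive multiple of $\lambda_n$, the ratio of $\mathcal Q_n$ to the optimum has limit inferior at least $(4^{-p}c_p/\Lambda_p)^{1/(1+p)}>1$.*

Honest one-sided inference thus costs order $n^{2p/(1+p)}$ observations, whereas estimation costs order $n^p$. The reason is that bias enters a one-sided bound linearly and mean squared error quadratically. The factor in (iii) is about $1.5$ at $p=1/2$ and diverges as $p\to1$.

### 3.4 Scope

We characterize $\Gamma_p$ but do not evaluate it in closed form. The nonlinear estimator in Theorem 1 uses the number $\Omega$, and the bound (4) uses $\Omega$ and $\mathcal E_0$. We do not study the effect of estimating these numbers. The coverage of (4) is unconditional, which is how it can improve on bounds that are valid given every realized design. We make no claim about population averages or heteroskedastic noise.

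## A A Sketch of the Proofs

This section is heuristic. Take $\lambda=\sigma^2$, and consider an eigenvector of $K_{ZZ}$ with eigenvalue $\lambda x$. Balancing it exactly requires a weight component $\theta+\text{noise}$. Here $\theta$ is the component of the inverse propensity weights, and the noise has variance $v$.

In units of $\sigma^2$, multiplying this component by $w$ has three effects. It saves $(1-w^2)\theta^2$ relative to the efficiency bound, it costs $w^2v$, and it adds $x(1-w)^2\theta^2$ to the worst squared bias. The noise adds almost nothing to the bias, because $m$ does not depend on it.

Since $\theta$ is unrestricted, the excess risk stays bounded only if $x(1-w)\le1+w$. The smallest nonnegative solution is $w_*(x)$, and summing $w_*^2v$ over the spectrum gives $\Lambda_pN_\lambda$. Appendix B makes this rigorous. Appendix C draws the components $\theta$ at random, aligns $m$ with them, and reduces the resulting experiment to (2).

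## B Proof of the Upper Bounds

### B.1 Notation and lemmas

Throughout, $\lambda$ is either fixed or a fixed multiple of $\lambda_n$. Thus $N=N_\lambda$ satisfies $n^c\le N\le n^{1-c}$ for some $c>0$ and all large $n$. We prove uniform statements by fixing an arbitrary sequence of designs $P\in\mathcal P_n$ and functions with $\|m\|\le1$. We write $o_1$ and $o_2$ for terms that are small in $L_1$ and $L_2$, and put $\Psi=n\tilde\psi$. Lemmas are proved in Appendix D.

Let $\|\cdot\|_0$ and $\langle\cdot,\cdot\rangle_0$ refer to $L_2(e_0d\nu)$. Call a function on $[0,\infty]$ *regular* if it is bounded and has finitely many discontinuities. With $\Pi(dx)=px^{-p-1}dx$,
$$\int\frac{x}{1+x}d\Pi=c_p,\quad\int\frac{x^2}{(1+x)^2}d\Pi=(1-p)c_p,\quad\int w_*^2d\Pi=\Lambda_p,\quad\int w_*(1-w_*^2)d\Pi=p\Lambda_p. \tag{5}$$
The last identity follows by parts from $x(w_*^2)'=w_*(1-w_*^2)$. Since $w_*<x/(x+2)$ and $w_*^2<x/(x+4)$ for $x>0$, rescaling in (5) gives
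$$\Lambda_p<2^{-p}(1-p)c_p,\qquad\Lambda_p<4^{-p}c_p. \tag{6}$$

Let $L$ be the integral operator with kernel $(n/\lambda)K$ on $L_2(e_0d\nu)$. We regard $v$ as a multiplication operator.

**Lemma 3.** *For regular $\chi$,*
$$\mathrm{tr}\{v\chi(L)L(L+1)^{-1}\}=N\int\chi(x)\frac x{1+x}d\Pi+o(N).$$
*If $Q$ is the spectral projection of $L$ on a fixed interval bounded away from zero, then $\|(1-Q)vQ\|_{HS}^2=o(N)$.*

**Lemma 4.** *Let $\|f\|_*^2=n\|f\|_0^2+\lambda\|f\|^2$. Then $\|f\|_\infty^2\le C(N/n)\|f\|_*^2$. There is an event $\mathcal A$, determined by $(X_i,W_i)_{i\le n}$, whose complement has probability smaller than any power of $n$, and on which*
$$\Big|\sum_iZ_if(X_i)^2-n\|f\|_0^2\Big|\le\frac{2\|f\|_*^2}{\log n},\qquad\sum_if(X_i)^2\le C\|f\|_*^2\qquad(f\in\mathcal H).$$

The design quantities below are bounded by powers of $n$, so $\mathcal A^c$ contributes negligibly to their moments. Define
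$$\hat A=\lambda^{-1}\sum_iZ_iK_i\otimes K_i,\quad A_P=E\hat A,\quad t=\lambda^{-1/2}\sum_iT_iK_i,\quad h=(A_P+1)^{-1}Et,$$
$$r=t-(\hat A+1)h,\qquad z=(\hat A+1)^{-1}r,\qquad y=(\hat A+1)^{-1}t=h+z.$$

The function $g_\lambda=\lambda^{-1/2}h$ minimizes $nE_P\{Z(g_P-f)^2\}+\lambda\|f\|^2$ over $f\in\mathcal H$. Comparing it with $f=g_0$, and then applying Lemma 4 to $g_\lambda-g_0$, gives
$$E_P\{Z(g_P-g_\lambda)^2\}=o(1),\qquad\|h\|^2=o(n),\qquad\|g_\lambda\|_\infty^2=o(N). \tag{7}$$
The vector $r$ is the centered version of $\lambda^{-1/2}\sum_i\{T_i-Z_ig_\lambda(X_i)\}K_i$.

**Lemma 5.** *For regular $\chi$ and nonrandom $f=f_n$ with $\|f\|\le1$,*
$$\langle z,\chi(\hat A)f\rangle=o_2(N^{1/2}),\qquad\langle r,z\rangle=c_pN+o_1(N),$$
$$\langle z,\chi(\hat A)z\rangle=N\int\chi(x)\frac x{(1+x)^2}d\Pi+o_1(N).$$

The weights (1) are $\gamma_i=\lambda^{-1/2}Z_i\langle K_i,(w/x)(\hat A)t\rangle$. Hence $\sum_i\gamma_iK_i=\lambda^{1/2}w(\hat A)t$, and the weights for two filters $w,w'$ have inner product $\langle t,(ww'/x)(\hat A)t\rangle$.

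Suppose now that $0\le w\le1$, that $w/x$ is bounded, and that $\varphi=(1-w)(1+x)$ is regular. Then $I(\gamma)=\lambda^{1/2}\|\varphi(\hat A)y\|$. By Lemma 5, the conditional bias $B=\sum_i(\gamma_i-T_i)m(X_i)$ satisfies
$$|B|=\lambda^{1/2}|\langle\varphi(\hat A)y,m\rangle|\le\lambda^{1/2}\{\|\varphi(\hat A)h\|+o_2(N^{1/2})\}. \tag{8}$$
The function $\chi_w=w^2(1+x)^2/x-(1+x)$ is regular, and expanding $\langle t,y\rangle$ gives
$$|\gamma|^2=\langle h,(A_P+1)h\rangle+\Sigma_1+\langle r,z\rangle+\langle y,\chi_w(\hat A)y\rangle. \tag{9}$$
Here $\Sigma_1$ is the centered sum of the variables $2T_ig_\lambda(X_i)-Z_ig_\lambda(X_i)^2$. By (7), $E\Sigma_1^2=o(nN)$. Put $N_h=N+\|h\|^2$.

**Lemma 6.** *If $b$ is regular and $b\le(1-w^2)(1+x)^2/x$ on $(0,\infty)$, then*
$$E|\gamma|^2-n\mathcal E_P\le N\int w^2d\Pi-E\langle h,b(\hat A)h\rangle+o(N_h).$$
*If $P=P_0$, then $\|h\|=O(1)$ and the left side equals $N\int w^2d\Pi+o(N)$.*

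### B.2 Linear estimators

For $w_*$ we have $\varphi=\min(2,1+x)$, and Lemma 6 applies with $b=\varphi^2$. Together with (8), it gives
$$n^2E(\hat\psi-\tilde\psi)^2-nV_P\le\sigma^2\Lambda_pN-(\sigma^2-\lambda)E\|\varphi(\hat A)h\|^2+o(N_h).$$
Since $\varphi\ge1$ and $\lambda<\sigma^2$, the middle term absorbs $o(\|h\|^2)$. So $\mathcal D_n\le\sigma^2\Lambda_pN+o(N)$. This value is attained at $P=P_0$ and $m=0$, which proves Theorem 1(ii).

For the ridge filter, $\varphi=1$ and we may take $b=2$. The middle term becomes $-(2\sigma^2-\lambda)\|h\|^2$, and the same argument proves Theorem 1(iii).

### B.3 Arbitrary estimators

Take $\lambda=\sigma^2$, so that $\Psi/\sigma=\langle t,m\rangle$. Fix $\theta>1$, $x_0>1$ and $\epsilon\in(0,1/2)$. Let $x_b=\theta^{-b}x_0$, and choose $J$ so large that $8(1+x_0)x_J^{1-p}\le\epsilon$.

*Blocks.* For $1\le b\le J$, let $\mathbb I_b$ be the indicator of $[x_b,x_{b-1})$, and let $\sigma O_b$ be the weighted sum of outcomes with filter $\mathbb I_b$. Let $\sigma O_0$ be the weighted sum with filter $w_0=\mathbb I(x\ge x_0)\{1-x_J/(1+x)\}$. Given the covariates and treatments, $O_0,\dots,O_J$ are independent. For $b\ge1$, $O_b$ is normal with mean $\vartheta_b$ and variance $s_b^2$, where
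$$\vartheta_b=\langle\mathbb I_b(\hat A)t,m\rangle,\qquad s_b^2=\langle y,\chi_b(\hat A)y\rangle,\qquad\chi_b=\mathbb I_b\,(1+x)^2/x.$$
Put $a_b=\langle h,\chi_b(\hat A)h\rangle$ and $k_b=N\int\mathbb I_bd\Pi$. Lemma 5 gives
$$s_b^2=a_b+k_b+o_1(N_h),\qquad|\vartheta_b|\le(\theta x_ba_b)^{1/2}\|\mathbb I_b(\hat A)m\|+o_2(N^{1/2}). \tag{10}$$
Also $|\sum_b\vartheta_b|\le x_0^{1/2}|s|$ always, where $|s|^2=\sum_{b\ge1}s_b^2$.

*The estimator.* We estimate $\Psi/\sigma$ by $O_0+\hat\vartheta$, where $\hat\vartheta$ estimates $\sum_b\vartheta_b$. Let $\kappa=x_0/(1+x_0)$ and $M=2(1+x_0)x_J^{-p}$.

If $|s|^2>MN$, set $\hat\vartheta=\kappa\sum_{b\ge1}O_b$. Its conditional risk $\mathcal M$ is at most $\kappa|s|^2$.

Otherwise, round $(s_b^2-k_b)_++\epsilon N/J$ up to a multiple $\hat a_b$ of $\epsilon N/J$. Add independent normal noise to raise the variance of $O_b$ to $\hat a_b+k_b$. Then apply a minimax rule for (2) with triple $(\hat a,k,\ell)$, where $\ell_b=\theta^2x_b$. We take this rule to have values in the range of its estimand, so $\mathcal M\le CN$ for every $m$ in the ball. The added noise can be averaged out by Jensen's inequality.

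*Its risk.* The part of $\langle t,m\rangle$ missed by both terms is $B_0=\langle\varphi_0(\hat A)y,m\rangle$. Here $\varphi_0$ equals $1+x$ below $x_J$, equals $x_J$ from $x_0$ on, and vanishes in between. The conditional risk is at most
$$\mathrm{var}(O_0)+(1+4x_J)\mathcal M+\{1+1/(4x_J)\}B_0^2,$$
where the variance is conditional. Apply Lemma 6 to $w_0$ with the function $\sum_b\chi_b+\varphi_0^2/x_J$, and bound $B_0$ as in (8). Since $1+1/(4x_J)\le1/(2x_J)$, the excess risk divided by $\sigma^2$ is at most
$$Nx_0^{-p}+E\Big\{(1+4x_J)\mathcal M-\sum_ba_b\Big\}-\frac{E\|\varphi_0(\hat A)h\|^2}{2x_J}+o(N_h). \tag{11}$$
Our choice of $J$ gives $(1+4x_J)\kappa\le1-1/\{2(1+x_0)\}$. By passing to subsequences, it suffices to treat two cases.

Suppose $\|h\|^2/N\to\infty$. We always have $\mathcal M\le\kappa|s|^2+CN$, and $\sum_b\chi_b+\varphi_0^2$ is bounded away from zero. By (10), the quantity (11) is at most $CN-c\|h\|^2$, which is eventually negative.

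Suppose instead that $\|h\|^2=O(N)$. When $|s|^2>MN$,
$$(1+4x_J)\mathcal M\le|s|^2-\sum_bk_b=\sum_ba_b+o_1(N).$$
When $|s|^2\le MN$, (10) shows that, outside an event of vanishing probability, $\vartheta_b=(\hat a_b\ell_b)^{1/2}u_b$ with $|u|\le1$. The function $\mathcal R$ is homogeneous of degree one in $(a,k)$, and dividing $(\hat a,k)$ by $\theta^{2p}N$ makes the triple admissible. So $\mathcal M\le\sum_b\hat a_b+\theta^{2p}\Gamma_pN$ outside that event.

Using $4x_JM\le\epsilon$, we conclude that (11) is at most
$$N\{x_0^{-p}+(1+\epsilon)\theta^{2p}\Gamma_p+4\epsilon+o(1)\}.$$
Letting $x_0\to\infty$, $\theta\to1$ and $\epsilon\to0$ gives the upper bound for arbitrary estimators in Theorem 1(i).

### B.4 Confidence bounds

Now $\lambda$ is of order $N/n$. Consider either (4) or the usual bound. Put $S=\sigma|\gamma|$ and $s_0^2=\sigma^2\langle h,(A_P+1)h\rangle$. By (7), $s_0^2\sim n\sigma^2\mathcal E_0$.

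*The quantile.* Conditionally, $\Psi-n\hat c$ is normal with mean $\hat b-B+z_{1-\alpha}S$ and variance $S^2$. Let $\delta_1=S^2/s_0^2-1$ and $\delta_2=(\hat b-B)/s_0$. The conditional distribution function at $\Delta s_0(1+\delta_3)$ is bounded, and it is smooth near $\delta=0$. It therefore equals
$$\beta+\Phi'(z_\beta)(\Delta\delta_3-\delta_2-\Delta\delta_1/2)+O\{\min(|\delta|^2,|\delta|)\}.$$

By (9) and Lemma 5, $\delta_1$ is the sum of a centered term with second moment $o(N/n)$ and a term that is uniformly integrable after division by $N_h/n$. The latter property also holds for $\delta_2$, because $|\delta_2|\le C(N+\|y\|^2)/n$. Since $N_h/n\to0$, the expected remainder is $o(N_h/n)$ whenever $\delta_3=O(N_h/n)$. Taking expectations, solving for the quantile and squaring gives
$$(nq_\beta/\Delta)^2=ES^2+(2s_0/\Delta)E(\hat b-B)+o(N_h). \tag{12}$$

*Length of (4).* By Lemma 5,
$$\|\varphi(\hat A)y\|^2=\|\varphi(\hat A)h\|^2+\Xi_pN+o_1(N+N^{1/2}\|h\|).$$
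For $x\ge0$ we have $|(x^2+e)_+^{1/2}-x|\le\min(|e|^{1/2},|e|/x)$. Use the first bound when $\|h\|^2\le N$ and the second otherwise. This yields
$$\hat b=\lambda^{1/2}\{\|\varphi(\hat A)h\|+\epsilon N^{1/2}+o_1(N^{1/2})\}. \tag{13}$$

Let $\varkappa=(p\Lambda_p)^{1/2}<1$. By (3), $2s_0\lambda_n^{1/2}/\Delta\sim\sigma^2\varkappa N^{1/2}$. Put $\bar x^2=E\|\varphi(\hat A)h\|^2/N$. Then (8), (12), (13) and Lemma 6 give
$$\frac{(nq_\beta/\Delta)^2-nV_P}{\sigma^2N}\le\Lambda_p-\bar x^2+2\varkappa\bar x+\varkappa\epsilon+o(1+\bar x^2)\le(1+p)\Lambda_p+\epsilon+o(1).$$

*Coverage of (4).* The conditional coverage is at least $\Phi\{z_{1-\alpha}+(\hat b-|B|)/S\}$. By (8) and (13), with probability tending to one it exceeds $1-\alpha$ by at least $c\epsilon N/n$.

On $\{S\ge s_0/2\}$, its expected shortfall below $1-\alpha$ is at most $Cn^{-1/2}E(|B|-\hat b)_+=o(N/n)$. By (7) and (9), the event $S<s_0/2$ requires $|\Sigma_1|\ge cn$ or $\|z\|^2\ge cn$. Each has probability $o(N/n)$, by Chebyshev's inequality and uniform integrability respectively. The coverage therefore exceeds $1-\alpha$ for large $n$. This proves Theorem 2(ii).

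*The usual bound.* Let $\lambda=\theta\lambda_n$, $P=P_0$ and $m=0$. Lemma 5 gives $EI(\gamma)\sim(pc_p\lambda N_\lambda)^{1/2}$. By (12) and Lemma 6,
$$\liminf\frac{\mathcal Q_n}{\sigma^2N_{\lambda_n}}\ge(1-p)c_p\theta^{-p}+p(\Lambda_pc_p)^{1/2}\theta^{(1-p)/2}\ge(1+p)\Lambda_p\Big(\frac{c_p}{4^p\Lambda_p}\Big)^{\frac1{1+p}}.$$
The last step is the arithmetic–geometric mean inequality with weights $(1-p)/(1+p)$ and $2p/(1+p)$. With (6), this proves Theorem 2(iii) once part (i) is established.

## C Proof of the Lower Bounds

### C.1 The prior

Fix an admissible triple $(a,k,\ell)$. Put $x_0=\infty$ and $x_b=(k_1+\dots+k_b)^{-1/p}\ge\ell_b$. Let $\{\phi_j:j\in\mathcal J_b\}$ be an orthonormal basis of the spectral subspace of $L$ for $[x_b,x_{b-1})$. Choose it to diagonalize the compression of $v$ to that subspace, with eigenvalues $v_j$.

These subspaces are mutually orthogonal in $\mathcal H$ too. On the $b$th one, $\lambda\ell_b\|f\|^2\le n\|f\|_0^2$. Lemmas 3 and 4 give
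$$\sum_{j\in\mathcal J_b}v_j\sim Nk_b,\qquad\sum_j\|(v-v_j)\phi_j\|_0^2=o(N),\qquad\sup_x\sum_j\phi_j(x)^2\le CN. \tag{14}$$

Let $\zeta_j$ be independent standard normal variables, and let $\tau_j=(a_b/k_b)^{1/2}$ for $j\in\mathcal J_b$. With $\delta=1/\log^2n$, define
$$\eta=n^{-1/2}\sum_j\tau_jv_j^{-1/2}\zeta_j\phi_j,\qquad\tilde\eta=\delta\tanh(\eta/\delta),\qquad dP_\zeta=\{1+\xi\tilde\eta(X)\}dP_0.$$
For large $n$, $P_\zeta$ belongs to $\mathcal P_n$, and its covariate distribution is $\nu$. Next define
$$f_b=\Big(\frac{\lambda\ell_b}n\Big)^{1/2}\sum_{j\in\mathcal J_b}c_j\phi_j,\qquad c_j=\frac{v_j^{1/2}\zeta_j}{(\sum_{l\in\mathcal J_b}v_l\zeta_l^2)^{1/2}},\qquad f^u=\sum_bu_bf_b.$$
Then $\|f^u\|\le|u|$.

Let $\mathcal G=nE_{P_\zeta}\{Z(g_{P_\zeta}-g_0)^2\}$, so that
$$nE_{P_\zeta}(2Tg_0-Zg_0^2)=n\mathcal E_{P_\zeta}-\mathcal G. \tag{15}$$
Boldface denotes the vector of values of a function at the treated units. A bar denotes posterior expectation given $(X_i,W_i)_{i\le n}$, and $\overline{\mathrm{Cov}}$ denotes posterior covariance. Put $\iota_b=a_b\ell_b/(a_b+k_b)$.

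**Lemma 7.** *Under this prior:*

*(a) $E\mathcal G=N\sum_ba_b+o(N)$ and $E\mathcal G^2=O(N^2)$;*

*(b) $(\lambda N)^{-1/2}\sum_i\xi_if_b(X_i)=(a_b\ell_b)^{1/2}+o_2(1)$;*

*(c) in probability, $\lambda^{-1}\bar{\mathbf f}_b^{\mathsf T}\bar{\mathbf f}_{b'}\to\iota_b\mathbb I(b=b')$, and $\lambda^{-1}\|\overline{\mathrm{Cov}}(\mathbf f^u)\|_{HS}\to0$ for each $u$.*

**Lemma 8.** *Let $\mu$ be a random vector with $|\mu|\le C$. The total variation distance between the mixture of the laws $\mathcal N(\mu,\sigma^2I)$ and the law $\mathcal N(E\mu,\sigma^2I)$ is at most $C'\|\mathrm{Cov}\,\mu\|_{HS}$, where $C'$ depends only on $C$ and $\sigma$.*

### C.2 Mean squared error

Fix $\lambda>\sigma^2$, and let $m=\theta g_0+\sigma\lambda^{-1/2}f^u$, with $\theta,u,\zeta$ independent. Give $\theta$ a continuously differentiable density $\varpi$ with finite Fisher information, supported where $|\theta|\,\|g_0\|\le1-\sigma\lambda^{-1/2}$. We use one of two priors for $u$.

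* For arbitrary estimators, $u$ has any prior on the unit ball. Then $\|m\|\le1$.
* For linear estimators, $u$ is a standard normal multiple of a fixed unit vector. Then $E(\|m\|^2\mid\zeta)\le1$. For each design, the risk of a linear estimator is a constant plus a nonnegative quadratic form in $m$.

In both cases, $\mathcal D_n$ is at least the prior average of the excess risk. Let $\mathcal B$ be the Bayes risk in (2) under the chosen prior for $u$.

Write $n\hat\psi-\Psi=\sigma\sum_iZ_ig_0(X_i)\varepsilon_i+R$, where
$$R=n\hat\psi-\sum_iZ_ig_0(X_i)Y_i-\sum_i\xi_im(X_i).$$
We may assume that $ER^2<\infty$. Integration by parts in $\theta$, as in the van Trees inequality (Gill and Levit, 1995), gives
$$E\Big[R\Big\{\sigma^{-1}\sum_iZ_ig_0(X_i)\varepsilon_i+\frac{\varpi'}{\varpi}(\theta)\Big\}\Big]=E\sum_i\xi_ig_0(X_i).$$
Expand the squared error, use this identity for the cross term, and apply (15). The result is
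$$\mathcal D_n(\hat\psi)\ge ER^2-C(ER^2)^{1/2}-\sigma^2E\mathcal G. \tag{16}$$

Now reveal $\theta$ to the statistician. By Lemma 7(b), $R/(\sigma N^{1/2})$ is, up to $o_p(1)$, the error of an estimator of $\sum_b(a_b\ell_b)^{1/2}u_b$.

The covariates and treatments are independent of $(\theta,u)$. Given all of these, Lemmas 4, 7(c) and 8 show that the law of $(\mathbf Y-\theta\mathbf g_0)/\sigma$ is within $o_p(1)$ of $\mathcal N(\lambda^{-1/2}\sum_bu_b\bar{\mathbf f}_b,I)$ in total variation. This is a Gaussian shift experiment for $u$. Its information matrix converges to $\mathrm{diag}(\iota_b)$, which is that of (2).

Hence, for squared loss truncated at any fixed level, the limiting risk is at least the corresponding Bayes risk in (2). These Bayes risks increase to $\mathcal B$ with the truncation level. For the first prior this holds because the estimand is bounded, and for the second because the posterior is normal. So (16) and Lemma 7(a) give
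$$\liminf\frac{\mathcal D_n(\hat\psi)}{\sigma^2N_\lambda}\ge\mathcal B-\sum_ba_b.$$

Let $\lambda\downarrow\sigma^2$. For arbitrary estimators, the supremum of $\mathcal B$ over priors is $\mathcal R(a,k,\ell)$, by the minimax theorem. This gives the constant $\Gamma_p$.

For linear estimators, the best unit vector gives $\mathcal B=\sum_ba_b\ell_b/(1+\iota_b)$. Choose
$$k_b=1/J,\qquad\ell_b=(b/J)^{-1/p},\qquad w_b=w_*(\ell_b),\qquad a_b=w_bk_b. \tag{17}$$
Then $\iota_b=(\ell_b-1)/2$, and $\mathcal B-\sum_ba_b=\sum_bk_bw_b^2\to\Lambda_p$ as $J\to\infty$.

It remains to bound $\Gamma_p$. For any admissible triple, the rule $\sum_bw_*(\ell_b)O_b$ has risk at most $\sum_ba_b+\sum_bk_bw_*(\ell_b)^2\le\sum_ba_b+\Lambda_p$. So $\Gamma_p\le\Lambda_p$.

Conversely, apply the van Trees inequality along the best diameter of the ball, using a prior on $[-1,1]$ with information $\pi^2$. This gives $\mathcal R\ge\sum_ba_b\ell_b/(\pi^2+\iota_b)$. Take the triple (17), multiply $\ell$ by $\pi^2$, and multiply $(a,k)$ by $\pi^{-2p}$. The new triple is admissible and yields $\Gamma_p\ge\pi^{-2p}\Lambda_p$. This completes the proof of Theorem 1. ∎

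### C.3 Confidence bounds

Take $\lambda=\lambda_n$, which is of order $N/n$. Suppose that, along a subsequence, $\hat c$ is honest and $\mathcal Q_n(\hat c)<Q$, where $0\le Q=O(N)$. Fix $|u|<1$, let $f=f^u$, and put
$$q=\Delta(nV_{P_\zeta}+Q)^{1/2},\qquad q_0=\Delta\sigma(n\mathcal E_0)^{1/2},$$
$$G_1=\sum_iT_ig_0(X_i),\quad G_2=\sum_iZ_ig_0(X_i)^2,\quad F=\sum_iT_if(X_i),\quad F_0=\sum_iZ_ig_0(X_i)f(X_i).$$
We work on $\mathcal A\cap\{G_1\ge n\mathcal E_0/2\}$, whose complement is negligible by Lemma 4 and Hoeffding's inequality.

*Moment bounds.* Let $\varrho=n^{-1/2}+\lambda$, so that $\varrho^2=o(\lambda)$. On our event, the five variables
$$\frac{G_1}{n\mathcal E_0}-1,\qquad\frac{G_2}{n\mathcal E_0}-1,\qquad\frac q{q_0}-1,\qquad\frac{F_0}{n^{1/2}},\qquad\frac F{n^{1/2}} \tag{18}$$
are bounded. We claim that each is $O(\varrho)$ in $L_2$.

For a fixed bounded function $H$ of $(X,W)$, the variable $E_{P_0}(H\xi\eta)$ is centered normal with variance $O(1/n)$, by Bessel's inequality. Replacing $\eta$ by $\tilde\eta$ changes it by $o_2(\lambda)$, since $|\tilde\eta-\eta|\le|\eta|^3/\delta^2$. Adding the sampling error proves the claim for $G_1$ and $G_2$. With (15) and Lemma 7(a), the same bound proves it for $q$.

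Given $\zeta$, the variable $F_0/n^{1/2}$ has variance $O(\lambda/n)$ and mean $n^{1/2}\langle g_0,f\rangle_0+O(\lambda^{1/2}\|\eta\|_0)$. The $c_j$ are centered and uncorrelated, with variances $O(1/N)$. So the two terms of the mean are $O(n^{-1/2})$ and $O(\lambda)$ in $L_2$. Finally, Lemma 7(b) covers $F-F_0$.

*Reduction to a test.* Let $\theta$ have a smooth density $\varpi$ supported close to zero, and let $\theta_0=q_0/(n\mathcal E_0)$. Consider
$$H_-:\ m=\theta g_0-f,\qquad H_+:\ m=(\theta+\theta_0)g_0+f.$$
Both functions lie in the unit ball for large $n$. Define $U=\Psi/G_1$ under $H_-$ and $U=(\Psi-q)/G_1$ under $H_+$. Up to negligible terms, the event $n\hat c>G_1U$ has probability at most $\alpha$ under $H_-$ and at least $\beta$ under $H_+$. Moreover $m=Ug_0+\mu_\pm$, where
$$\mu_-=\frac F{G_1}g_0-f,\qquad\mu_+=\frac{q-F}{G_1}g_0+f.$$

Given $\zeta$ and the covariates and treatments, $U$ has density $\varpi$ up to a shift. By (18), the shift is $O(\varrho n^{-1/2})=o(\lambda)$ in $L_1$. Remove it, keeping the conditional law of the outcomes given $U$, $\zeta$, and the covariates and treatments. This changes probabilities by $o(\lambda)$. It makes $U$ independent of those other variables, with the same law under both hypotheses.

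The vectors $\boldsymbol\mu_\pm$ are bounded. By Lemma 7(c), bounded convergence and (18), $E\|\overline{\mathrm{Cov}}(\boldsymbol\mu_\pm)\|_{HS}=o(\lambda)+O(\varrho^2)=o(\lambda)$. Lemma 8 therefore lets us replace $\boldsymbol\mu_\pm$ by $\bar{\boldsymbol\mu}_\pm$ at a further cost $o(\lambda)$. Given $U$ and the covariates and treatments, we are now testing between two normal laws at distance $D=|\bar{\boldsymbol\mu}_+-\bar{\boldsymbol\mu}_-|/\sigma$.

Let $\kappa=\exp(\Delta z_{1-\alpha}-\Delta^2/2)$. By the Neyman–Pearson lemma, the conditional power minus $\kappa$ times the conditional size is at most
$$\mathcal T(D^2)=\int(e^{Dx-D^2/2}-\kappa)_+\,d\Phi(x).$$
The function $\mathcal T$ is bounded and is smooth on $(0,\infty)$. It satisfies $\mathcal T(\Delta^2)=\beta-\kappa\alpha$ and $\mathcal T'(\Delta^2)>0$. Thus $E\mathcal T(D^2)\ge\mathcal T(\Delta^2)-o(\lambda)$, and Taylor's theorem gives
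$$E(D^2-\Delta^2)\ge-CE(D^2-\Delta^2)^2-o(\lambda). \tag{19}$$

*The distance.* We have
$$\sigma^2D^2=\frac{(\bar q-2\bar F)^2G_2}{G_1^2}+\frac{4(\bar q-2\bar F)\bar F_0}{G_1}+4|\bar{\mathbf f}|^2.$$
By (18) and the bound $|\bar{\mathbf f}|^2\le C\lambda$, we get $E(D^2-\Delta^2)^2=O(\varrho^2)=o(\lambda)$. Linearizing in the variables (18) also incurs an error $o_1(\lambda)$. Therefore
$$\sigma^2E(D^2-\Delta^2)=\frac{\Delta^2\{Q+\sigma^2E(n\mathcal E_{P_\zeta}-2G_1+G_2)\}-4q_0E(F-F_0)}{n\mathcal E_0}+4E|\bar{\mathbf f}|^2+o(\lambda).$$
By (19), this is at least $-o(\lambda)$. Substitute (15) and Lemma 7, and use (3) in the form $4n\mathcal E_0\lambda/(\Delta^2\sigma^2N)=\varkappa^2=p\Lambda_p$. We obtain
$$\liminf\frac Q{\sigma^2N}\ge\sum_b\big\{2\varkappa(a_b\ell_b)^{1/2}u_b-\varkappa^2\iota_bu_b^2-a_b\big\}.$$

Take the triple (17), and let $u_b=2c(a_b\ell_b)^{1/2}/\{\varkappa(1+\ell_b)\}$ with $0<c<1$. By (5), $|u|^2=c^2\varkappa^{-2}\sum_bk_bw_b(1-w_b^2)\to c^2$, so this choice is allowed for large $J$. As $J\to\infty$ and then $c\to1$, the right side tends to
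$$\int\{w_*^2+w_*(1-w_*^2)\}d\Pi=(1+p)\Lambda_p.$$
With Theorem 2(ii), this proves Theorem 2(i). ∎

## D Proofs for lemmas used in Appendices B and C

**Proof of Lemma 3.** Let $R=L(L+1)^{-1}$, $M=(n/\lambda)^p$ and $d\omega_0=e_0^pd\omega$. Let $f\ge0$ be bounded and measurable. For a positive trace-class operator, $\mathrm{tr}\log(1+\cdot)$ is the integral, against $dx/(1+x)$, of the number of eigenvalues above $x$. Assumption 1(ii) and dominated convergence therefore give, for small real $\theta$,
$$M^{-1}\log\det(1+\theta Rf)=M^{-1}\log\frac{\det\{1+L(1+\theta f)\}}{\det(1+L)}\to\frac{c_p}p\int\{(1+\theta f)^p-1\}d\omega_0.$$
Since $\mathrm{tr}R=O(M)$, the left side is analytic and uniformly bounded on a complex disc about zero. By Vitali's theorem, its Taylor coefficients converge:
$$M^{-1}\mathrm{tr}(fR)\to c_p\int f\,d\omega_0,\qquad M^{-1}\mathrm{tr}(fRfR)\to(1-p)c_p\int f^2d\omega_0. \tag{20}$$

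Replacing $L$ by $L/s$ in the first limit shows that
$$M^{-1}\mathrm{tr}\{f\chi(L)R\}\to\int f\,d\omega_0\int\chi(x)\frac x{1+x}d\Pi \tag{21}$$
for $\chi=(1+x)/(s+x)$ and every $s>0$. These functions span a dense subspace of $C[0,\infty]$. The limiting measure has no atoms, so (21) holds for all regular $\chi$. Taking $f=v$ proves the first claim.

By (21) with $f=v^2$ and $\chi=x/(1+x)$, the trace $\mathrm{tr}(v^2R^2)$ has the same normalized limit as $\mathrm{tr}(vRvR)$ in (20). Hence
$$\|vR-Rv\|_{HS}^2=2\,\mathrm{tr}(v^2R^2)-2\,\mathrm{tr}(vRvR)=o(M).$$
Write $\|(1-Q)vQ\|_{HS}^2$ as a sum of squared entries of $v$ in an eigenbasis of $R$. Pairs of eigenvalues more than $\epsilon$ apart contribute at most $\epsilon^{-2}o(M)$. Every other pair involves an eigenvalue within $\epsilon$ of an endpoint of the corresponding interval for $R$. Such pairs contribute at most $\|v\|_\infty^2$ times the number of those eigenvalues. By Assumption 1(ii), this number divided by $M$ vanishes as $n\to\infty$ and then $\epsilon\to0$. ∎

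**Proof of Lemma 4.** Assumption 1(i) and Young's inequality give
$$\|f\|_\infty^2\le Cn^{p-1}\lambda^{-p}(n\|f\|_0^2)^{1-p}(\lambda\|f\|^2)^p\le C(N/n)\|f\|_*^2.$$
In the norm $\|\cdot\|_*$, the forms $f\mapsto Z_if(X_i)^2$ are therefore independent rank-one operators of norm at most $U=CN/n$. The expectation of their sum has bounded norm and trace $O(N)$. It is within $1/\log n$ of the form $n\|f\|_0^2$.

We use the following Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017). Suppose independent centered self-adjoint operators have norms at most $U$ and total variance dominated by $V$. For $x\ge\|V\|^{1/2}+U$, their sum has norm above $x$ with probability at most
$$C\,\frac{\mathrm{tr}V}{\|V\|}\exp\Big(-\frac{x^2/2}{\|V\|+Ux/3}\Big).$$
Take $V$ to be $U$ times the expectation of the sum, and $x=1/\log n$. The failure probability is at most $CN\exp\{-cn/(N\log^2n)\}$. Replacing $Z_i$ by one gives the second bound. ∎

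**Proof of Lemma 5.** Let $A=A_{P_0}$, and put
$$\varsigma=\lambda^{-1/2}\sum_i\{T_i-Z_ig_P(X_i)\}(A+1)^{-1/2}K_i.$$
By Lemma 4, $\lambda^{-1}\|(A+1)^{-1/2}K_i\|^2\le CN/n$. So (7) gives $(A+1)^{-1/2}r=\varsigma+o_2(N^{1/2})$.

The summands of $\varsigma$ are independent and centered. The measure $E_P\{(T-Zg_P)^2\mid X\}\,dP_X$ equals $\{1+o(1)\}ve_0\,d\nu$ uniformly. Hence the covariance $\Sigma$ of $\varsigma$ has norm $O(1)$ and trace $O(N)$. By Lemma 3, for regular $\chi$,
$$E\langle\varsigma,\chi(A)\varsigma\rangle=\mathrm{tr}\{\chi(A)\Sigma\}=N\int\chi(x)\frac x{1+x}d\Pi+o(N).$$
The variance of this quadratic form is at most $C(N^2/n+\|\Sigma\|_{HS}^2)=O(N)$. Linear forms in $\varsigma$ with bounded nonrandom coefficients have bounded variance.

On $\mathcal A$, we have $(A+1)^{1/2}(\hat A+1)^{-1}(A+1)^{1/2}=1+o(1)$ in operator norm. Thus
$$z=(A+1)^{-1/2}\varsigma+o_2(N^{1/2}),\qquad\langle r,z\rangle=\|\varsigma\|^2+o_1(N),$$
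and $\|(\hat A+1)^{-1}-(A+1)^{-1}\|\to0$ on $\mathcal A$. Polynomial approximation in $1/(1+x)$ then gives $\|\chi(\hat A)-\chi(A)\|\to0$ for $\chi\in C[0,\infty]$. This proves the lemma for continuous $\chi$.

For regular $\chi$, choose continuous $\chi_1,\chi_2$ with $|\chi-\chi_1|\le\chi_2$ and with $\int(\chi_2+\chi_2^2)x(1+x)^{-2}d\Pi$ arbitrarily small. Replacing $\chi$ by $\chi_1$ changes the quadratic form by at most $\langle z,\chi_2(\hat A)z\rangle$, and the linear form by at most $\langle z,\chi_2^2(\hat A)z\rangle^{1/2}$. The continuous case controls both. ∎

**Proof of Lemma 6.** By (9) and Lemma 5,
$$E|\gamma|^2=\langle h,(A_P+1)h\rangle+E\langle h,\chi_w(\hat A)h\rangle+N\int w^2d\Pi+o(N_h). \tag{22}$$
For every $f$ we have $\mathcal E_P\ge E_P(2Tf-Zf^2)$. Taking $f=\lambda^{-1/2}\{h+(A_P+\epsilon)^{-1}h\}$ gives
$$n\mathcal E_P\ge\langle h,\{A_P+2+(A_P+\epsilon)^{-1}\}h\rangle.$$
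For fixed $\epsilon$, Lemma 4 lets us replace $(A_P+\epsilon)^{-1}$ by $(\hat A+\epsilon)^{-1}$ at a cost $o_1(\|h\|^2)$. So the claimed inequality holds with $b$ replaced by
$$b_\epsilon=1+\frac1{x+\epsilon}-\chi_w=\frac{(1-w^2)(1+x)^2}x-\Big(\frac1x-\frac1{x+\epsilon}\Big).$$
Since $b$ and $\chi_w$ are bounded, the first expression shows that $b_\epsilon\ge b$ on a fixed neighborhood of zero, for all small $\epsilon$. The second shows that $b_\epsilon\ge b-C\epsilon$ elsewhere. Letting $\epsilon\to0$ proves the inequality.

If $P=P_0$, then $h=\lambda^{1/2}A(A+1)^{-1}g_0$ and $n\mathcal E_0=\lambda\langle g_0,Ag_0\rangle$. Both $\|h\|^2$ and $n\mathcal E_0-\langle h,(A+1)h\rangle$ lie in $[0,\lambda\|g_0\|^2]$, so (22) gives the last claim. ∎

**Proof of Lemma 7.** By (14), $\eta(x)$ is centered normal with variance at most $CN/n$. Also $|\tilde\eta-\eta|\le\eta^2/\delta$. With the middle statement of (14), this shows that
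$$n^{1/2}v\eta\quad\text{and}\quad n^{1/2}v\tilde\eta\quad\text{both equal}\quad\sum_j\tau_jv_j^{1/2}\zeta_j\phi_j+o_2(N^{1/2})\quad\text{in }\|\cdot\|_0. \tag{23}$$

(a) Let $e_\zeta$ be the propensity score of $P_\zeta$. Then $e_\zeta(g_{P_\zeta}-g_0)=E_{P_\zeta}(\xi\mid X)=e_0v\tilde\eta$, and $e_\zeta/e_0\to1$ uniformly. So $\mathcal G=\{1+o(1)\}n\|v\tilde\eta\|_0^2\le C|\zeta|^2$. Both claims follow from (14) and (23).

(b) Given $\zeta$, the sum has variance $O(\lambda)$ and mean $n\langle v\tilde\eta,f_b\rangle_0$. By (23), this mean is
$$(\lambda\ell_b)^{1/2}\Big\{\Big(\frac{a_b}{k_b}\sum_{j\in\mathcal J_b}v_j\zeta_j^2\Big)^{1/2}+o_2(N^{1/2})\Big\}.$$
Now apply (14) and the law of large numbers.

(c) Let $\Theta_{ij}=n^{-1/2}\tau_jv_j^{-1/2}\phi_j(X_i)$, so that $\eta(X_i)=(\Theta\zeta)_i$. By Lemma 4, $\|\Theta\|\le C$ on $\mathcal A$. The log likelihood of the covariates and treatments is $\mathcal L(\zeta)=\sum_i\log\{1+\xi_i\tilde\eta(X_i)\}$. The derivative of its $i$th term with respect to $\eta(X_i)$ is $\xi_i-\xi_i^2\eta(X_i)+R_i$, where $|R_i|\le C\eta(X_i)^2/\delta^2$. Writing $\tau^2=\mathrm{diag}(\tau_j^2)$, we get
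$$\nabla\mathcal L=\Theta^{\mathsf T}\xi-\tau^2\zeta+\mathsf e,\qquad\mathsf e=\{\tau^2-\Theta^{\mathsf T}\mathrm{diag}(\xi_i^2)\Theta\}\zeta+\Theta^{\mathsf T}R.$$

We have $E|R|^2\le CN^2/(n\delta^4)=o(N)$. Given $\zeta$, the vector $\Theta^{\mathsf T}\mathrm{diag}(\xi_i^2)\Theta\zeta$ is a sum of independent terms, with expected total variance $O(N^2/n)$. Its conditional mean has coordinates $\tau_jv_j^{-1/2}\langle\phi_j,n^{1/2}v\eta\{1+O(\delta)\}\rangle_0$. By (23), this mean is $\tau^2\zeta+o_2(N^{1/2})$. Therefore $E(|\mathsf e|^2;\mathcal A)=o(N)$.

The posterior density is proportional to $\exp\{\mathcal L(\zeta)-|\zeta|^2/2\}$. Integration by parts shows that $(\zeta-\nabla\mathcal L)(\zeta-\bar\zeta)^{\mathsf T}$ has posterior mean $I$. Since $\Theta^{\mathsf T}\xi$ is observed,
$$(I+\tau^2)\,\overline{\mathrm{Cov}}(\zeta)=I+\overline{\mathsf e(\zeta-\bar\zeta)^{\mathsf T}}.$$
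By the Cauchy–Schwarz and Markov inequalities, the last matrix has trace norm $o_p(N)$. So
$$\overline{\mathrm{Cov}}(\zeta)=(I+\tau^2)^{-1}+o_p(N)\quad\text{in trace norm}. \tag{24}$$

The unit vector $(c_j)_{j\in\mathcal J_b}$ differs from $(Nk_b)^{-1/2}(v_j^{1/2}\zeta_j)_{j\in\mathcal J_b}$ by $o_2(1)$. By (24), the posterior covariance of $(c_j)$ therefore has Hilbert–Schmidt norm $o_p(1)$. Its trace on block $b$ converges to $k_b/(a_b+k_b)$. Thus $\sum_{j\in\mathcal J_b}\bar c_j^2\to a_b/(a_b+k_b)$ in probability. By Lemma 4, the vectors $n^{-1/2}\boldsymbol\phi_j$ have Gram matrix $I+o(1)$ in operator norm on $\mathcal A$, which gives (c). ∎

**Proof of Lemma 8.** Let $\mu_1,\mu_2$ be independent copies of $(\mu-E\mu)/\sigma$. By the usual second moment identity (Ingster and Suslina, 2003), the chi-squared divergence of the mixture from $\mathcal N(E\mu,\sigma^2I)$ is $E\exp(\mu_1^{\mathsf T}\mu_2)-1$. The exponent is bounded and has mean zero. So the divergence is at most a constant times $E(\mu_1^{\mathsf T}\mu_2)^2=\sigma^{-4}\|\mathrm{Cov}\,\mu\|_{HS}^2$. The total variation distance is at most the square root of the divergence. ∎

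## Additional reference

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
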